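# The Price of Random Activity in Parameter-Free Aggregation under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregation of sleeping experts from stochastic subgradients whose noise has an unknown conditional $p$th moment. Aggarwal (2026) bounds the regret in this model with an overhead of $\log^2T$, provided that the comparator's waking time has an almost-sure bound. We determine how far this overhead can be reduced, with and without that proviso. For learners that cover every noise level and every $p\in[p_0,2]$, the least multiplicative overhead for large $T$ is
$$
\Theta(1),\qquad \Theta\Big(\frac1{p_0-1}\Big),\qquad \Theta\Big(\frac{\log T}{(p_0-1)\log\log T}\Big)
$$
when waking time is measured by an almost-sure bound, by its expectation, and by its realized value, respectively. With the noise statistics supplied, it is $\Theta(1)$ in all three cases. For realized waking time, an unknown variance alone therefore costs a factor $\sqrt{\log T/\log\log T}$ in regret. The lower bounds use two one-dimensional instances with independent observations, and they extend to interval regret evaluated after an alarm. One algorithm with a confidence parameter attains all three rates, with leading constant $O(1/(p-1))$.

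## I. Introduction

An expert is often consulted because of something that has just been observed. A burst of large gradients may activate a fallback rule or open an evaluation window. The time such an expert spends awake is random, and it depends on the same observations from which the learner must infer the noise level. With bounded losses this dependence is harmless, because sleeping-expert bounds hold on every path in terms of the realized waking time. We show that it has a price under heavy-tailed noise of unknown size.

Write $D$ for the diameter of the domain, $G$ for the bound on mean subgradients, and $\sigma^p$ for the bound on conditional noise moments. Put
$$
H=GD,\quad S=\sigma D,\quad \rho=\frac{p-1}p,\quad L=\log(2T),\quad
\mathcal B(n,K)=H\sqrt{nK}+Sn^{1/p}K^\rho .
$$
For a distribution $\nu$ over experts with prior $\pi$, let $R_\nu$ be the regret, $N_\nu$ the weighted waking time, and $K_\nu=1+\mathrm{KL}(\nu\|\pi)$. We consider three guarantees, each with a constant $C\ge1$ and an *overhead* $\omega\ge1$:
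$$
\mathbb E R_\nu\le C\,\mathcal B(n,\omega K_\nu)\quad\text{whenever } n\ge1 \text{ and } N_\nu\le n \text{ a.s.},\tag{AS}
$$
$$
\mathbb E R_\nu\le C\,\mathcal B(1+\mathbb EN_\nu,\omega K_\nu),\tag{EX}
$$
$$
\mathbb E R_\nu\le C\,\mathbb E\,\mathcal B(1+N_\nu,\omega K_\nu).\tag{RE}
$$
By concavity, (RE) implies (EX), which implies (AS) with constant $2C$.

Aggarwal [1] proves (AS) without knowledge of $G,\sigma,p$, with $K_\nu+L^2$ in place of $\omega K_\nu$, and derives interval-dynamic regret bounds from it. That proof uses the almost-sure bound to decouple waking time from noise calibration. The paper leaves open whether calibration has an intrinsic cost.

**Main result and its significance.** Fix $p_0\in(1,2]$. Require one learner to satisfy a guarantee for all $G,\sigma$ and all $p\in[p_0,2]$, with constant $C_*/(p-1)$ for a sufficiently large absolute $C_*$. For $T$ large in terms of $p_0$, the least overheads are, up to absolute factors,
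$$
\omega_{\rm AS}\asymp1,\qquad
\omega_{\rm EX}\asymp\frac1{p_0-1},\qquad
\omega_{\rm RE}\asymp\frac{L}{(p_0-1)\log L}.\tag{1.1}
$$
If $G,\sigma,p$ are supplied, all three are of order one. Thus, for each fixed $p$, the $L^2$ in [1] can be removed, and so can the almost-sure hypothesis. They cannot both be removed, even at $p=2$ with $G$ known. Since $K_\nu+\omega\le2\omega K_\nu$, our lower bounds also apply to additive overheads.

**Technical novelty: a burst that may be an accident.** A learner with small full-horizon regret must become cautious after a few large observations. On a quieter instance, the same observations occur with small probability. Given their number, their positions have the same law under both instances. An expert that wakes only after this event is therefore ignored when it should be followed. Avoiding this error requires waiting for about $L/\log L$ large observations.

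**Technical novelty: calibration at each gradient magnitude.** Our learner is a chain of aggregators with geometrically spaced clipping thresholds. Each level charges the experts a fee, which covers the clipping error that the level passes to the others. Two exponential tests set the fee for each magnitude. The costs of these tests sum geometrically, so no union bound over scales is needed.

**Contributions.**

1. **Lower bounds for random activity.** Theorem V.2 gives a tradeoff between two instances. Corollary V.3 derives the lower bounds in (1.1), and Corollary V.4 gives an interval version.
2. **A matching master.** Theorem IV.4 and Corollary IV.5 give the upper bounds in (1.1). Corollary IV.6 applies them to windows evaluated after an alarm.
3. **A separation from supplied statistics.** Theorem V.1 attains (RE) with constant overhead, so the growth in (1.1) is due to calibration.

## II. Related Work

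**Sleeping experts.** Specialists and time-selection regret were developed in [10, 3]. For bounded losses, the bounds of [11, 16] depend on realized activity, up to iterated logarithms. The closest work is [1], whose model and benchmark we adopt. Its lower bound concerns the location of a window and holds with known statistics. Ours concerns the noise level and disappears when that level is known.

**Heavy tails and adaptation.** Parameter-free full-horizon bounds appear in [15, 2], and heavy-tailed expert advice is studied in [18, 19]. Prices of adaptation are known for stochastic convex optimization [5] and heavy-tailed bandits [12]. Our pair of instances is closest in spirit to the argument of Devroye et al. [8]. They show that, without information about the variance, one mean estimator cannot be sub-Gaussian over a growing range of confidence levels. Our guarantees are in expectation, and the rare event enters through an expert's availability.

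**Tools.** We use the Prod update [6] and the asymmetric protection of a default prediction [9, 14]. Chains of such combiners appear in [14, 7, 20], and a moving range of scales appears in [17]. Our tests are standard supermartingales [13], and the exponential tilt in Lemma IV.2 follows [1]. Proposition III.2 is classical [4].

**Table I.** The second argument of $\mathcal B$ in each guarantee. The constant in [1] is absolute, while our upper bounds have constant $O(1/(p-1))$. Here $k\asymp L/((p_0-1)\log L)$.

| Result | Activity | Statistics used | Complexity |
|---|---|---|---|
| Aggarwal [1] | almost sure | none | $K_\nu+L^2$ |
| Corollary IV.5(a) | almost sure | none | $K_\nu$ |
| Corollary IV.5(b) | expected | $p_0$ | $K_\nu+1/(p_0-1)$, optimal overhead |
| Corollary IV.5(c) | realized | none | $K_\nu+L$ |
| Corollary IV.5(d) | realized | $p_0$ | $kK_\nu$, optimal overhead |
| Theorem V.1 | realized | $G,\sigma,p$ | $K_\nu$ |

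## III. Setup and Information Model

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D>0$. Fix $x_0\in\mathcal X$ and $T\ge2$. The field $\mathcal F_t$ is generated by the learner's seed and the observations $g_1,\dots,g_t$. The decision $x_t\in\mathcal X$ and the convex loss $\ell_t$ are predictable. For a selected subgradient $v_t\in\partial\ell_t(x_t)$, we assume
$$
\mathbb E[g_t\mid\mathcal F_{t-1}]=v_t,\qquad \|v_t\|\le G,\qquad
\mathbb E[\|g_t-v_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p,\tag{3.1}
$$
where $G>0$, $\sigma\ge0$ and $p\in(1,2]$ are deterministic. The symbol $C_p$ denotes an absolute multiple of $1/(p-1)$ that may change between lines.

**Sleeping comparisons.** A *pool* is a finite set of experts with a positive prior $\pi$. Before choosing $x_t$, the learner sees predictable availabilities $\alpha_{t,i}\in\{0,1\}$, not all zero, and predictable predictions $y_{t,i}\in\mathcal X$. For a deterministic distribution $\nu$, define
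$$
w_t=\sum_i\nu_i\alpha_{t,i},\qquad N_\nu=\sum_{t=1}^Tw_t,\qquad
R_\nu=\sum_{t,i}\nu_i\alpha_{t,i}\langle v_t,x_t-y_{t,i}\rangle .
$$
A subscript $i$ denotes a point mass. Let $\widetilde R_\nu$ be the last sum with $g_t$ in place of $v_t$. Then $\mathbb E\widetilde R_\nu=\mathbb ER_\nu$ and $R_\nu\le HN_\nu$. A learner satisfies a guarantee *at $p$* if it does so for all pools, all $\nu,G,\sigma$, and all instances obeying (3.1).

We use the variational inequality
$$
\sum_i\nu_iY_i\le\mathrm{KL}(\nu\|\pi)+\log\sum_i\pi_ie^{Y_i}.\tag{3.2}
$$

**Exceedance probabilities.** Put $X_t=D\|g_t\|$ and $M_t=\max_{r\le t}X_r$, with $M_0=0$. For $j\in\mathbb Z$, define
$$
q(\tau)=(2H/\tau)^2+(2S/\tau)^p,\qquad q_j=q(2^j),\qquad \xi_t^j=\mathbf 1\{X_t>2^j\}.
$$
Then $\mathbb E[\xi^j_t\mid\mathcal F_{t-1}]\le q_j$. This is trivial if $2^j\le2H$ and follows from Markov's inequality otherwise. Also let $\phi_K(x)=K\log_2(1+x/K)$, so that $\min\{K,x\}\le\phi_K(x)\le2x$.

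**Proposition III.1 (Summation over scales).** For $n,K>0$ and $\tau_0=2\mathcal B(n,K)/K$,
$$
nq(\tau)\le K\max\{(\tau_0/\tau)^2,(\tau_0/\tau)^p\},\qquad
\sum_{j\in\mathbb Z}2^j\phi_K(nq_j)\le C_p\,\mathcal B(n,K).
$$

**Proposition III.2 (Concave comparison).** Let $Z_t\ge0$ be adapted, and let $A_t\ge\mathbb E[Z_t\mid\mathcal F_{t-1}]$ be predictable. Their sums $Z$ and $A$ satisfy, for $c>0$ and $0<r<1$,
$$
\mathbb E\min\{Z,c\}\le2\,\mathbb E\min\{A,c\},\qquad \mathbb EZ^r\le2\,\mathbb EA^r .
$$

Appendix A proves both propositions.

## IV. Algorithm and Random-Activity Guarantees

### A. The chained master

There is one level for each $j\in\mathbb Z$. It stores two wealths $W_i^j,V_i^j$ for every expert, initially one. It also stores an estimate $\gamma_t^j$ of the exceedance probability, initially zero. Its *fee* is
$$
a_t^j=2\sum_{j'\ge j}2^{j'}\gamma_t^{j'} .
$$
Level $j$ is *live* on round $t$ if $M_{t-1}/T^3\le2^j\le TM_{t-1}$. It *runs* if it is live and $a_t^j\le2^j$.

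Above the live levels, set $x_t^j=x_0$. A level that does not run sets $x_t^j=x_t^{j+1}$ and $s_t^j=0$. A running level sets
$$
x_t^j=\frac{\sum_i\pi_i\alpha_{t,i}(W_i^jy_{t,i}+V_i^jx_t^{j+1})}{\sum_i\pi_i\alpha_{t,i}(W_i^j+V_i^j)},\qquad
s_t^j=\frac{\sum_i\pi_i\alpha_{t,i}W_i^j}{\sum_i\pi_i\alpha_{t,i}(W_i^j+V_i^j)}.\tag{4.1}
$$
The decision $x_t$ is the point shared by all sufficiently low levels. The *exposure* $\bar s_t^j=\min\{1,\sum_{j'\le j}s_t^{j'}\}$ is predictable, and
$$
\|x_t^j-x_t^{j+1}\|\le Ds_t^j,\qquad \|x_t-x_t^{j+1}\|\le D\bar s_t^j.\tag{4.2}
$$

After observing $g_t$, let $g_t^j$ be its projection onto the centered ball of radius $2^j/D$. Put $X_t^j=D\|g_t^j\|$ and $c_t^j=a_t^j+(X_t^j)^2/2^j$. With $\eta_j=2^{-j}/20$, each running level updates its awake experts by
$$
\begin{aligned}
W_i^j&\leftarrow W_i^j(1+\eta_jr_{t,i}^j),& r_{t,i}^j&=\langle g_t^j,x_t^j-y_{t,i}\rangle-2c_t^j(1-s_t^j),\\
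V_i^j&\leftarrow V_i^j(1+\eta_j\bar r_t^j),& \bar r_t^j&=\langle g_t^j,x_t^j-x_t^{j+1}\rangle+2c_t^js_t^j .
\end{aligned}\tag{4.3}
$$
The wealth $W_i^j$ controls regret to expert $i$. The wealth $V_i^j$ controls regret to the level above, on the rounds when $i$ is awake.

The estimates use a confidence parameter $k\ge2$ and the statistics
$$
\Psi_{r,t}^j(q)=\sum_i\pi_i\exp\Big\{\sum_{r<t'\le t}\alpha_{t',i}\,\bar s_{t'}^j\,(\xi_{t'}^j-2q)\Big\}.
$$

**Algorithm 1.** The inputs are $T,D,x_0,\pi,k$. On each round $t$:

1. Compute (4.1) from the top level downward, play $x_t$, and observe $g_t$.
2. Apply (4.3) at the running levels.
3. For each $j$, let $r$ be the last round after which $\gamma^j$ changed, or zero if there is none.
   - If $\Psi_{0,t}^j(\gamma_t^j)\le e^k$ and $\Psi_{r,t}^j(\gamma_t^j)\le e^k$, keep $\gamma_{t+1}^j=\gamma_t^j$.
   - Otherwise let $\gamma_{t+1}^j$ be the least $q\in2^{\mathbb Z}$ with $q>\gamma_t^j$ and $\Psi_{0,t}^j(q)\le e^k$.

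This least value exists. Every $q\ge1/2$ passes the test, and when $\gamma_t^j=0$, all sufficiently small $q$ fail it by continuity.

Only $O(\log T)$ levels are live at once. The levels above them have zero estimates and share one copy of the statistics. The levels below them no longer affect any decision.

### B. Calibration inequalities and the master theorem

Fix $\nu$. The exceedances at level $j$ that its estimate leaves uncovered are
$$
\Delta_j=\sum_tw_t\bar s_t^j(\xi_t^j-2\gamma_t^j).
$$

**Lemma IV.1 (Pathwise comparison).** On every path, for every $\tau=2^l\ge M_T/T^3$,
$$
\widetilde R_\nu\le42\tau K_\nu+3\sum_tw_t\min\{X_t^2/\tau,X_t\}
+6N_\nu\sum_{j\ge l}2^j\gamma_{T+1}^j+\sum_j2^j(\Delta_j)_+ .\tag{4.4}
$$

*Proof.* **One level.** Suppose level $j$ runs, and omit the time index. By (4.1),
$$
\sum_i\pi_i\alpha_i(W_i^jr_i^j+V_i^j\bar r^j)=0,
$$
since the gradient terms and the $c^j$ terms cancel separately. Hence $\sum_i\pi_i(W_i^j+V_i^j)=2$ at all times.

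We have $c^j\le2\cdot2^j$ and $(X^j)^2\le2^jc^j$. It follows that
$$
X^j+2c^j\le5\cdot2^j,\qquad (X^j+2c^j)^2\le18\cdot2^jc^j .
$$
Also $|r_i^j|\le X^j+2c^j$, and $|\bar r^j|\le s^j(X^j+2c^j)$ by (4.2). All wealths therefore stay positive. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/4$ gives
$$
\frac{\log(1+\eta_jr_i^j)}{\eta_j}\ge\langle g^j,x^j-y_i\rangle-3c^j,\qquad
\frac{\log(1+\eta_j\bar r^j)}{\eta_j}\ge\langle g^j,x^j-x^{j+1}\rangle+a^js^j .
$$
Apply (3.2) to the final values of $\log V_i^j$. Rounds on which the level does not run contribute zero, so
$$
\sum_tw_t\big[\langle g_t^j,x_t^j-x_t^{j+1}\rangle+a_t^js_t^j\big]\le20\cdot2^jK_\nu.\tag{4.5}
$$

**The comparison level.** Apply (3.2) to $\log W_i^l$ to handle the rounds on which level $l$ runs. If it is live but does not run, then $\langle g_t^l,x_t^l-y_{t,i}\rangle\le\tau<c_t^l$.

Since $\tau\ge M_T/T^3$, the remaining rounds form an initial segment on which $M_{t-1}<\tau/T$. The last of them contributes at most $\tau$, and each earlier one at most $\tau/T$. Thus
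$$
\sum_{t,i}\nu_i\alpha_{t,i}\langle g_t^l,x_t^l-y_{t,i}\rangle\le22\tau K_\nu+3\sum_tw_tc_t^l.\tag{4.6}
$$

**The lower levels.** Telescoping $\langle g^j,x-x^j\rangle$ in $j$ gives
$$
\langle g^l,x-x^l\rangle=\sum_{j<l}\langle g^j,x^j-x^{j+1}\rangle+\sum_{j<l}\langle g^{j+1}-g^j,x-x^{j+1}\rangle .
$$
By (4.2), the $j$th term of the last sum is at most $2^j\xi^j\bar s^j$. Exchanging the order of summation gives $\sum_{j<l}2^{j+1}\gamma^j\bar s^j\le\sum_{j<l}a^js^j$. Summing (4.5) over $j<l$ now yields
$$
\sum_tw_t\langle g_t^l,x_t-x_t^l\rangle\le20\tau K_\nu+\sum_{j<l}2^j\Delta_j.\tag{4.7}
$$

Add (4.6) and (4.7). Replacing $g_t^l$ by $g_t$ costs at most $\sum_tw_t(X_t-\tau)_+$. Finally, $3(X_t^l)^2/\tau+(X_t-\tau)_+\le3\min\{X_t^2/\tau,X_t\}$, and the estimates are nondecreasing in time. This proves (4.4). ∎

**Lemma IV.2 (Overestimation).** For every $j$ and $\lambda\ge1$,
$$
\Pr(\gamma_{T+1}^j>2\lambda q_j)\le2(e\lambda)^{-k}.
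$$

*Proof.* Let $q'\in[\lambda q_j,2\lambda q_j)$ be a power of two. The estimate can pass above $q'$ only if $\Psi_{0,t}^j(q')$ or $\Psi_{r,t}^j(q')$ exceeds $e^k$ for some $t$. Here $r$ is the stopping time at which the estimate becomes $q'$.

Put $\theta=1+\log\lambda$. Then $e^\theta-1\le2\theta\lambda$: the inequality $e-1/\lambda\le2+2\log\lambda$ holds at $\lambda=1$, and its right side grows faster. For predictable $z\in[0,1]$, convexity gives
$$
\mathbb E[e^{\theta z\xi_t^j}\mid\mathcal F_{t-1}]\le1+zq_j(e^\theta-1)\le e^{2\theta zq'}.
$$
Multiplying every exponent in either statistic by $\theta$ therefore gives a nonnegative supermartingale that starts at one. By Jensen's inequality, it dominates the $\theta$th power of the statistic. Ville's inequality bounds each of the two crossing probabilities by $e^{-\theta k}=(e\lambda)^{-k}$. ∎

**Lemma IV.3 (Uncovered exceedances).** With $K=k+K_\nu$, every level satisfies
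$$
\mathbb E(\Delta_j)_+\le10\,\mathbb E\,\phi_K(N_\nu q_j).
$$

*Proof.* Omit $j$ and $\nu$, and put $z_t=w_t\bar s_t\in[0,1]$. We split the rounds into three groups. Paths with $N=0$ contribute nothing.

First take the rounds with $\gamma_t\ge q$. They contribute at most
$$
Y=\sum_t\mathbf 1\{\gamma_t\ge q\}\,z_t(\xi_t-2q).
$$
The coefficients are predictable and $e-1\le2$, so $\mathbb Ee^Y\le1$. Since $Y\ge-2qN$,
$$
\mathbb EY_+\le\mathbb E(e^Y-1)_+\le\mathbb E(1-e^Y)_+\le\mathbb E\min\{1,2qN\}\le2\,\mathbb E\phi_K(qN).
$$

For the other two groups we argue on each path. Before round $t$, both statistics at $\gamma_t$ are at most $e^k$. After that round, both are at most $e^{k+1}$.

The rounds with $\gamma_t<q$ and $\gamma_t\le K/N$ form an initial segment. If it ends at $t$, then (3.2) applied to $\Psi_{0,t}(\gamma_t)$ gives
$$
\sum_{r\le t}z_r\xi_r\le K+2\gamma_tN\le3K .
$$
This group thus contributes at most $\min\{\sum_{r=1}^Tz_r\xi_r,3K\}$. By Proposition III.2, the expectation of that quantity is at most $6\,\mathbb E\phi_K(qN)$.

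The remaining rounds have $K/N<\gamma_t<q$, and they exist only if $qN>K$. The estimate takes at most $1+\log_2(qN/K)$ values on them. The rounds with any one value form an interval $(r,t]$, which contributes at most $K$ by (3.2) applied to $\Psi_{r,t}(\gamma_t)$. The total for this group is at most $2\phi_K(qN)$. Adding the three bounds proves the lemma. ∎

**Theorem IV.4 (Aggregation with random activity).** Run Algorithm 1 with $k\ge2$ under (3.1). Fix $\nu$, a number $\mu\ge1$, and a number $n$ with $N_\nu\le n$ almost surely. Put $\mathcal K=k+\mu K_\nu$. Then
$$
\mathbb ER_\nu\le C_p\Big[\mathbb E\,\mathcal B(N_\nu,\mathcal K)+(e\mu^{p-1})^{-k}\,\mathcal B(n,\mathcal K)+\frac{H+S}T\Big].\tag{4.8}
$$
If $k\ge4/\rho$, then also
$$
\mathbb ER_\nu\le C_p\,\mathcal B(1+\mathbb EN_\nu,\ k+K_\nu).\tag{4.9}
$$
The algorithm does not depend on $G,\sigma,p,\nu,\mu$ or $n$, and the choice $n=T$ is always allowed.

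**Proof structure.** Lemma IV.1 holds on every path, so the comparison level may depend on $N_\nu$. Lemma IV.3 bounds the uncovered exceedances in terms of realized activity. Only the fees are affected by overestimation. Lemma IV.2 controls their excess, which gives the middle term of (4.8). The details are in Appendix B.

### C. The three guarantees and evaluation after an alarm

For $1\le n_0\le T$, write $L_0=\log(16T/n_0)$. Also write $\rho_0=(p_0-1)/p_0$.

**Corollary IV.5 (Upper bounds).** Algorithm 1 has the following guarantees.

(a) With $k=2$, it satisfies (AS) at every $p$, with constant $C_p$ and $\omega=1$.

(b) With $k=4/\rho_0$, it satisfies (4.9) at every $p\ge p_0$.

(c) With $k=2+L$, it satisfies $\mathbb ER_\nu\le C_p\,\mathbb E\mathcal B(1+N_\nu,K_\nu+L)$ at every $p$.

(d) Fix $\varepsilon\in(0,1]$, and take the least $k\ge2$ with $\varepsilon(p_0-1)k\log k\ge L_0$. At every $p\ge p_0$,
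$$
\mathbb ER_\nu\le C_p\,\mathbb E\,\mathcal B(n_0+N_\nu,\ k+k^\varepsilon K_\nu).
$$

*Proof.* Part (b) holds because $\rho\ge\rho_0$. For (a) and (c), use (4.8) with $\mu=1$. For (d), take $\mu=k^\varepsilon$, so that $(e\mu^{p-1})^{-k}\le n_0/T$. In (c) and (d), take $n=T$ and use $(n_0/T)\mathcal B(T,\mathcal K)\le\mathcal B(n_0,\mathcal K)$, with $n_0=1$ in (c). ∎

With $\varepsilon=n_0=1$, part (d) has $k\sim L/((p_0-1)\log L)$ as $T\to\infty$. This completes the upper bounds in (1.1). For smaller $\varepsilon$, the overhead is additive on all comparisons with $K_\nu\le k^{1-\varepsilon}$.

Now fix an interval $I$ of length $n$ and a deterministic comparator path $u$ with path length $P_I$ on $I$. Put
$$
\mathrm{Regret}_I(u)=\sum_{t\in I}[\ell_t(x_t)-\ell_t(u_t)],\qquad \Lambda_I=1+P_I/D,\qquad \chi_I=1+\log(T/|I|).
$$
We use the pool of restarted AdaGrad experts from [1, Sections III–IV and Appendix D]. That paper partitions $I$ into dyadic windows $J$. For each $J$ it identifies an expert $i$, awake exactly on $J$ and restarted at its first round, with
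$$
K_i=O(\Lambda_J+\chi_J),\qquad \mathbb E\sum_{t\in J}\langle g_t,y_{t,i}-u_t\rangle\le3\mathcal B(|J|,\Lambda_J).\tag{4.10}
$$
For $\kappa\in\{1/2,\rho\}$, its cover estimates give, with absolute constants,
$$
\sum_J|J|^{1-\kappa}\le7n^{1-\kappa},\qquad
\sum_J|J|^{1-\kappa}(\Lambda_J+\chi_J)^\kappa=O\big(n^{1-\kappa}(\Lambda_I+\chi_I)^\kappa\big).\tag{4.11}
$$

**Corollary IV.6 (Windows evaluated after an alarm).** Run Algorithm 1 on this pool. Let $\mu\ge1$, and let $A\in\mathcal F_{\min I-1}$ have probability at least $\max\{1/T,(e\mu^{p-1})^{-k}\}$. Then
$$
\mathbb E[\mathrm{Regret}_I(u)\mid A]\le C_p\,\mathcal B\big(n,\ k+\mu(\Lambda_I+\chi_I)\big).
$$

*Proof.* Fix $J$ and its expert $i$. Consider the run in which $i$ has availability $\mathbf 1_A\alpha_{t,i}$, and in which losses and observations vanish off $A$ from round $\min I$ onward. This run satisfies (3.1) and agrees with the original run on $A$.

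In it, $N_i=|J|\mathbf 1_A$. Hence (4.8) bounds the conditional regret to $i$ by $C_p\mathcal B(|J|,k+\mu K_i)$. The rounds of $J$ satisfy (3.1) under $\Pr(\cdot\mid A)$, so (4.10) also holds conditionally. Add the two bounds, use convexity of the losses, and sum over $J$ by (4.11). ∎

For the sure event, $k=2$ and $\mu=1$ give the supplied-statistics interval rate of [1], up to the factor $C_p$.

## V. The Statistical Cost of Random Activity

### A. No overhead with supplied statistics

**Theorem V.1 (Supplied statistics).** Given $G,\sigma,p$, replace Step 3 of Algorithm 1 by the fixed values $\gamma_t^j=q_j$. Then, for every $\nu$,
$$
\mathbb ER_\nu\le C_p\big[\mathbb E\,\mathcal B(N_\nu,K_\nu)+(H+S)/T\big].
$$

The proof is in Appendix B. In particular, (RE) holds with $\omega=1$. The proof of Corollary IV.6 then gives conditional interval regret $C_p\mathcal B(n,\Lambda_I+\chi_I)$ for every alarm of probability at least $1/T$.

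### B. A regret–calibration tradeoff

The next theorem holds even if the learner knows $G$, $p$, the availability rules, and both candidate instances.

**Theorem V.2 (From full-horizon regret to a neglected expert).** Fix $G>0$, $\lambda\ge4$, and an integer $1\le b\le T$. Put $m=\lfloor T/b\rfloor$. There are a pool and two instances, called *noisy* and *quiet*, with the following properties.

- Both instances have fixed linear losses and independent observations. For every $p\in(1,2]$, they satisfy (3.1) with $\sigma=8Gm^\rho$ and $\sigma=8Gm^\rho/\sqrt\lambda$, respectively.
- Expert $0$ has prior $1/2$ and is always awake.
- Every other expert has prior at least $1/(2b^2)$. It is awake on a fixed window of length $m$ if a specified earlier event occurs, and is otherwise asleep.
- Every expert makes a constant prediction.

If a learner has $\mathbb ER_0\le Hmb/8$ on the noisy instance, then there is an expert $i\ne0$ whose event $A$ satisfies, on the quiet instance,
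$$
\Pr(A)\ge(9\lambda)^{-b},\qquad \mathbb E[R_i\mid A]\ge Hm/4.\tag{5.1}
$$

*Proof.* **The two oracles.** Choose $u_0,u_1\in\mathcal X$ at distance $D$. Put $\bar v=(u_1-u_0)/D$ and $z(x)=\langle\bar v,x-u_0\rangle/D$. Since $D$ is the diameter, $z(x)\in[0,1]$ on $\mathcal X$.

For $t\le mb$, let
$$
g_t=G(16m\,\xi_t-1)\,\bar v,
$$
where the bits $\xi_t$ are independent with mean $\theta$. Later observations are zero. The loss on each round is linear with gradient $\mathbb Eg_t$.

The noisy instance has $\theta=1/(8m)$ and mean gradient $G\bar v$. The quiet instance has $\theta=1/(8m\lambda)$ and mean gradient $-G(1-2/\lambda)\bar v$. Since $\mathbb E|\xi_t-\theta|^p\le2\theta$, the noise has $L^p$ norm at most $16Gm(2\theta)^{1/p}$. Using $1/p\ge1/2$ gives the stated values of $\sigma$.

**The pool.** Divide the first $mb$ rounds into consecutive windows $I_1,\dots,I_b$ of length $m$. Let $h_j$ be the number of ones observed before $I_j$. Expert $0$ predicts $u_0$. For $0\le h<j\le b$, expert $(j,h)$ predicts $u_1$, and it is awake on $I_j$ exactly when $h_j=h$. These experts share the remaining prior mass equally.

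**A history after which the learner is cautious.** Let $\bar z_j$ be the average of $z(x_t)$ over $I_j$. On the noisy instance, $R_0=Hm\sum_j\bar z_j$. Some $j$ therefore has $\mathbb E_{\rm noisy}\bar z_j\le1/8$.

There $h_j$ has mean $(j-1)/8$, so $\Pr_{\rm noisy}(h_j<j)\ge7/8$. Hence, for some $h<j$, the event $A=\{h_j=h\}$ satisfies
$$
\mathbb E_{\rm noisy}[\bar z_j\mid A]\le1/7 .
$$

**Transfer to the quiet instance.** Given $A$, the bits before $I_j$ are uniform over the strings with $h$ ones, under either instance. The bits inside $I_j$ are independent of them. These later bits can be coupled across the two instances to agree with probability at least $1-m/(8m)=7/8$. Using the same seed in both runs gives
$$
\mathbb E_{\rm quiet}[\bar z_j\mid A]\le1/7+1/8<1/2 .
$$
On $A$, the quiet regret to expert $(j,h)$ is $Hm(1-2/\lambda)(1-\bar z_j)$. Its conditional expectation is at least $Hm/4$.

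Finally, $A$ occurs if each of the first $h$ windows contains exactly one nonzero bit and the other windows before $I_j$ contain none. On the quiet instance, $(1-\theta)^m\ge31/32$, so
$$
\Pr(A)\ge(m\theta)^h(1-\theta)^{m(j-1)}\ge(8\lambda)^{-b}(31/32)^b\ge(9\lambda)^{-b}.\qquad∎
$$

We will use two consequences of the values of $\sigma$. On the noisy instance, $T\le2mb$ gives
$$
\mathcal B(2T,K)\le34\,Hmb\,(K/b)^\rho\qquad(K\le b).\tag{5.2}
$$
On the quiet instance, for every $n>0$,
$$
\mathcal B(n,K)=Hn\Big[\sqrt{K/n}+8\lambda^{-1/2}(Km/n)^\rho\Big].\tag{5.3}
$$

**Corollary V.3 (Necessary overheads).** Let $p_0,p_1\in(1,2]$, possibly equal, and put $\rho_1=(p_1-1)/p_1$. Suppose that one learner satisfies a guarantee with overhead $\omega$, at $p_1$ with constant $C$ and at $p_0$ with constant $C'$. Put $\widehat\omega=(272C)^{1/\rho_1}\omega$. There is an absolute $c>0$ such that the following hold.

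(a) If the guarantee is (RE), even with $n_0+N_\nu$ in place of $1+N_\nu$, then
$$
\widehat\omega\ge\frac{c\,L_0}{\log(2C')+\rho_0\log L_0}.
$$

(b) If the guarantee is (EX), then
$$
\widehat\omega\ge c\min\Big\{\frac1{\rho_0},\ \frac L{\log(2C')}\Big\}.
$$

*Proof.* Put $b=\lceil2\widehat\omega\rceil\le3\widehat\omega$. In each part we assume a lower bound on $T$, which implies $b\le T$, and derive a contradiction.

In the pool of Theorem V.2, $\omega K_0\le2\omega$. The guarantee at $p_1$ and (5.2) give $\mathbb ER_0\le Hmb/8$ on the noisy instance. Let $i$ and $A$ be as in (5.1), and put $\beta=\Pr_{\rm quiet}(A)$. On the quiet instance,
$$
N_i=m\mathbf 1_A,\qquad \omega K_i\le\omega\big(1+\log(2b^2)\big)\le b^2,\qquad \mathbb ER_i\ge\beta Hm/4.\tag{5.4}
$$
From now on, $\mathcal B$ refers to the quiet instance at $p_0$.

(a) Take $\lambda=(256C')^2b^{4\rho_0}$, and suppose that $T\ge2bn_0(9\lambda)^{2b}$. Then $m\ge n_0/\beta^2$ and $m\ge b^2\lambda$. At $n=m$ and $K=b^2$, each bracketed term in (5.3) is at most $1/(32C')$. Also
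$$
\mathcal B(n_0,b^2)\le\sqrt{n_0/m}\;\mathcal B(m,b^2)\le\beta\,\mathcal B(m,b^2).
$$
By subadditivity in the first argument, the guarantee gives
$$
\mathbb ER_i\le2C'\beta\,\mathcal B(m,b^2)\le\beta Hm/8,
$$
contradicting (5.4).

Hence $T<2bn_0(9\lambda)^{2b}$, that is,
$$
L_0=O\big(b\,[\log(2C')+\rho_0\log b]\big).
$$
If $b\le L_0$, replace $\log b$ by $\log L_0$ to obtain the claim. If $b>L_0$, the claim is immediate.

(b) The claim is immediate if $b>1/(4\rho_0)$, so assume $b\rho_0\le1/4$. Take $\lambda=(896C')^4$, and suppose that $T\ge2b^3(9\lambda)^{b+1}$. Then $\beta m\ge b^2\lambda\ge1$.

Use (5.3) with $n=\beta m$ and $K=b^2$. Its first bracketed term is at most $1/(32C')$. Its second is at most
$$
8\lambda^{-1/2}\,b^{1/(2b)}(9\lambda)^{1/4}\le28\lambda^{-1/4}=\frac1{32C'}.
$$
The guarantee gives $\mathbb ER_i\le2C'\mathcal B(\beta m,b^2)\le\beta Hm/8$, again contradicting (5.4). Hence $T<2b^3(9\lambda)^{b+1}$, so $L=O(b\log(2C'))$. ∎

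Taking $p_1=2$, $n_0=1$ and $T\to\infty$ proves the lower bounds in (1.1). The constant at $p_0$ may be any number independent of $T$. Three further consequences follow.

- Taking $p_0=p_1=p$ shows that (RE) requires overhead $\Omega(L/\log L)$ for each fixed $p$ and $C$, even when only $\sigma$ is unknown.
- No learner satisfies (EX) at all $p$ with bounded overhead, however its constant depends on $p$.
- If the constant is absolute, as in [1], letting $p_0\to1$ forces $\omega=\Omega(L)$. An expected-budget version of the master theorem in [1] therefore cannot replace $L^2$ by $o(L)$.

**Corollary V.4 (The full-horizon price of alarms).** Fix $p$, $C\ge1$, and $Q_0,Q_1\ge1$. Suppose that a learner, given $G$ and $p$ but not $\sigma$, satisfies
$$
\mathbb E\,\mathrm{Regret}_{[T]}(u)\le C\mathcal B(T,Q_0),\qquad
\mathbb E[\mathrm{Regret}_I(u)\mid A]\le C\mathcal B(|I|,Q_1).
$$
These bounds are required for all instances, constant comparators $u$, intervals $I$, and events $A\in\mathcal F_{\min I-1}$ with $\Pr(A)\ge1/T$. Then
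$$
Q_0\log(2Q_1)\ge c\log T,
$$
where $c>0$ depends only on $p$ and $C$.

*Proof.* Regard the learner as a master that ignores the pool. Take $b=\lceil(272C)^{1/\rho}Q_0\rceil$ and $\lambda=(256C)^2Q_1$, and suppose that $T\ge2b(9\lambda)^b$.

By (5.2), Theorem V.2 applies. It gives an event of probability at least $1/T$ on which the conditional regret to $u_1$ is at least $Hm/4$. Since $m\ge\lambda$, (5.3) bounds that same regret by $Hm/16$. Hence $T<2b(9\lambda)^b$, and taking logarithms proves the claim. ∎

Any polylogarithmic $Q_1$ therefore forces $Q_0=\Omega(L/\log L)$. Corollary IV.6 attains this order with $Q_1=O_p(L^2)$. To see this, take $k$ from Corollary IV.5(d) with $p_0=p$ and $\varepsilon=n_0=1$. Use $\mu=1$ on the full horizon and $\mu=k$ after an alarm.

## VI. Conclusions

For each fixed $p$, neither unknown noise nor random activity alone forces a sleeping-expert bound to depend on the horizon. Together they force an overhead of exact order $\log T/\log\log T$ for realized activity. For expected activity, the overhead is set by the heaviest tail that the learner must cover.

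Our bounds have two limitations. The upper bounds carry a factor $1/(p-1)$, so the bound in [1] can be smaller when $p$ is very close to one. Also, if the realized-activity overhead must be additive for all values of $K_\nu$ at once, we only place it between $\log T/\log\log T$ and $\log T$.

## Appendix A. Preliminaries

*Proof of Proposition III.1.* Put $x=2H\sqrt{n/K}/\tau_0$ and $y=2S(n/K)^{1/p}/\tau_0$. Then $x+y=1$ and
$$
nq(\tau)/K=x^2(\tau_0/\tau)^2+y^p(\tau_0/\tau)^p,
$$
which gives the first claim.

For $i\ge0$, the power of two in $(2^{-i-1}\tau_0,2^{-i}\tau_0]$ contributes at most $K\tau_02^{-i}(2i+3)$ to the sum. These contributions total at most $10K\tau_0$. For $0<\kappa\le1$,
$$
\sum_{2^j>\tau_0}2^j(\tau_0/2^j)^{1+\kappa}\le\frac{\tau_0}{1-2^{-\kappa}}\le\frac{2\tau_0}\kappa.\tag{A.1}
$$
With $\kappa=p-1$ and $\phi_K(x)\le2x$, the remaining terms total at most $4K\tau_0/(p-1)$. ∎

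*Proof of Proposition III.2.* On every path,
$$
\min\{Z,c\}\le\sum_tZ_t\mathbf 1\{A_1+\dots+A_t\le c\}+c\,\mathbf 1\{A>c\}.
$$
The indicators inside the sum are predictable. Each of the two terms on the right therefore has expectation at most $\mathbb E\min\{A,c\}$. The second claim follows from the identity
$$
x^r=r(1-r)\int_0^\infty\min\{x,c\}\,c^{r-2}\,dc.\qquad∎
$$

## Appendix B. Proofs of the master theorems

Write $N=N_\nu$ and $K=K_\nu$. If $K>T$, then $R_\nu\le HN\le\mathcal B(N,K)$, and all the claims follow. Assume $K\le T$.

### A. Choosing the comparison level

Put $\lambda=\mu^{p-1}$. Since $\lambda\le\mu$ and $\lambda^{1/p}=\mu^\rho$,
$$
\mathcal B(\lambda x,K)\le\mathcal B(x,\mu K)\qquad(x\ge0).\tag{B.1}
$$
Define
$$
Z=\sum_tw_tD^p\|g_t-v_t\|^p,\qquad \Xi_j=\Big(\frac{\gamma_{T+1}^j}{2\lambda q_j}-1\Big)_+ .
$$
If $N=0$, then $\widetilde R_\nu=0$. Otherwise let $\tau=2^l$ be the least power of two that is at least
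$$
\tau_*=2\mathcal B(\lambda N,K)/K+2(Z/K)^{1/p}+M_T/T^3 .
$$
Proposition III.1 gives $\lambda Nq_j\le K$ for all $j\ge l$.

For $0\le x\le x'+x''$ with $x',x''\ge0$, we have $\min\{x^2,x\}\le(2x')^2+(2x'')^p$. Applying this to $X_t\le H+D\|g_t-v_t\|$, after division by $\tau$, gives
$$
\sum_tw_t\min\{X_t^2/\tau,X_t\}\le\tau\big[N(2H/\tau)^2+(2/\tau)^pZ\big]\le2\tau K .
$$
Since $\tau\le2\tau_*$, Lemma IV.1 now yields
$$
\widetilde R_\nu\le96K\tau_*+12\sum_j2^j(1+\Xi_j)\min\{K,\lambda Nq_j\}+\sum_j2^j(\Delta_j)_+ .
$$

We take expectations term by term.

- Proposition III.2 gives $\mathbb EZ^{1/p}\le2S\,\mathbb EN^{1/p}$.
- Since $\mathbb EM_T\le T(H+S)$ and $K\le T$, we have $K\,\mathbb EM_T/T^3\le(H+S)/T$.
- Proposition III.1 gives $\sum_j2^j\min\{K,\lambda Nq_j\}\le C_p\mathcal B(\lambda N,K)$.
- Lemma IV.3 and Proposition III.1 give $\mathbb E\sum_j2^j(\Delta_j)_+\le C_p\,\mathbb E\mathcal B(N,k+K)$.

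Combining these with (B.1), we obtain
$$
\mathbb ER_\nu\le C_p\Big[\mathbb E\,\mathcal B(N,\mathcal K)+\frac{H+S}T\Big]+12\,\Sigma,\qquad
\Sigma=\sum_j2^j\,\mathbb E\big[\Xi_j\min\{K,\lambda Nq_j\}\big].\tag{B.2}
$$

### B. Completion of Theorem IV.4

Lemma IV.2 gives
$$
\Pr(\Xi_j>x)\le2(e\lambda)^{-k}(1+x)^{-k}\qquad(x\ge0).\tag{B.3}
$$
Since $k\ge2$, integration gives $\mathbb E\Xi_j\le2(e\lambda)^{-k}$. Replacing $N$ by $n$ in $\Sigma$ and applying Proposition III.1 shows that
$$
\Sigma\le C_p(e\lambda)^{-k}\mathcal B(\lambda n,K).
$$
Together with (B.1) and (B.2), this proves (4.8).

For (4.9), take $\mu=\lambda=1$ and put $\bar n=1+\mathbb EN$. By (B.3), $\mathbb E(1+\Xi_j)^{k/2}\le2$. As $k/2\ge2/\rho$, the $L^{2/\rho}$ norm of $\Xi_j$ is at most two.

Put $\theta=1-\rho/2$. Using $\min\{K,x\}\le K^{1-\theta}x^\theta$ and Hölder's inequality, we get
$$
\mathbb E\big[\Xi_j\min\{K,Nq_j\}\big]\le2K\min\{1,(\bar nq_j/K)^\theta\}.
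$$
Let $\tau_0=2\mathcal B(\bar n,K)/K$. The terms of $\Sigma$ with $2^j\le\tau_0$ total at most $4K\tau_0$. For the others, $\bar nq_j/K\le(\tau_0/2^j)^p$ and $p\theta=1+(p-1)/2$. By (A.1), they total at most $8K\tau_0/(p-1)$.

Thus $\Sigma\le C_p\mathcal B(\bar n,K)$. Jensen's inequality in (B.2) completes the proof. ∎

### C. Proof of Theorem V.1

With $\gamma_t^j=q_j$, each fee is a convergent sum of two geometric series, and Lemma IV.1 holds unchanged. In Lemma IV.3, every round belongs to the first group, whose analysis uses no test. Hence
$$
\mathbb E(\Delta_j)_+\le2\,\mathbb E\phi_K(Nq_j)\qquad\text{with }K=K_\nu .
$$
Take $\lambda=1$, so that every $\Xi_j$ is zero. The derivation of (B.2) then gives the claim, with $K_\nu$ in place of $\mathcal K$ and $\Sigma=0$. ∎
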